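# Sharp Dividend Bounds in a Renewal Risk Model With $n$ Observable Phases

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider optimal dividends in a renewal risk model with exponential claims and phase-type interclaim times whose phases are observed. The optimal value depends on the Markov chain that represents the interclaim distribution. We ask how large it can be when the distribution is fixed and the chain has $n$ phases. Let $p$ be the least possible number of phases and let $k=n-p$. Let the premium rate $c$ tend to infinity, with the other parameters fixed and the chain allowed to depend on $c$. The best value then falls short of an explicit benchmark by an amount of order $\log c$ if $k=0$, of order $\log\log c$ if $k=1$, and of order $c^{-(k-1)/(k+1)}(\log c)^{k/(k+1)}$ if $k\ge2$. We identify the leading constant in each case. The lower bounds hold for all chains and all strategies, and phase-wise barrier strategies attain them asymptotically. For fixed $c$ above an explicit threshold, we also show that the best value approaches that of an insurer who knows the next claim time at the exact rate $1/n$.

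**Keywords:** optimal dividend; phase-type representation; phase-wise barrier; lower bound.

**MSC 2020:** 60J27, 91G05, 93E20.

## 1. Introduction

De Finetti (1957) proposed valuing an insurance company by the discounted dividends that it can pay before ruin. For the compound Poisson model, see Azcue and Muler (2005) and Gerber and Shiu (2006). For renewal arrivals, Albrecher et al. (2005) studied horizontal barriers, and Albrecher and Hartinger (2006) found that these need not be optimal. Mishura and Schmidli (2012) let the insurer observe the phases of a generalized Erlang interclaim time. They proved that one barrier for each phase is optimal when claims are exponential. Tian and Liu (2020) allowed an arbitrary phase-type chain. They proved optimality of a phase-wise barrier for two phases and treated more phases by an iteration algorithm. For an insurer who sees only the claims, Miao (2026) proved that an age-dependent barrier is optimal for exponential claims.

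In the model of Tian and Liu, the value is not determined by the law of the risk process. A phase-type distribution has many representations, and some give better warning of a claim than others. Even Poisson arrivals can be generated by a chain that announces each claim shortly before it occurs. So once the strategy has been optimized, the value can still be improved by changing the chain, with the law of the claims unchanged. We determine how far this improvement can go. To our knowledge, the question has not been studied before.

Fix exponential claims with mean $1/\beta$, a discount rate $\delta$, and an interclaim distribution whose smallest representation has $p$ phases. Let $\mathcal V_n(x)$ be the supremum of the value over all representations with $n$ phases and all strategies. Put $\gamma=\beta c/\delta$. For fixed $n$ and $c\to\infty$, we prove that

$$
\beta\,\big(B(x)-\mathcal V_n(x)\big)\sim
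\begin{cases}
\omega\log\gamma, & n=p,\\[2pt]
\omega\log\log\gamma, & n=p+1,\\[2pt]
\nu\left[\dfrac{(k+1)!\,(2\log\gamma)^k}{\gamma^{k-1}}\right]^{1/(k+1)}, & n=p+k,\ k\ge2 .
\end{cases}
$$

The benchmark $B$ and the positive constants $\omega,\nu$ are defined in Section 2 and do not depend on $n$. For Poisson arrivals, $p=\omega=1$. In that case two phases leave an unbounded loss, while three suffice to make the loss vanish.

The main work is in the lower bounds, because a chain may have cycles and rates that depend on $c$ in any way. We order the phases by their exposure to ruin and bound the increase in exposure from each phase to the next. We also show that at least $p$ phases must be occupied for a non-vanishing time, so that at most $k$ can serve as short warnings. The matching chains add a countdown of $k$ phases to a smallest representation.

Section 2 sets up the model. Section 3 rewrites the value as a cost and derives conditions that every chain and strategy must satisfy. Section 4 treats $n=p$ and $n=p+1$, and Section 5 treats $n\ge p+2$. In Section 6 we fix $c$ and let $n$ grow. Above an explicit premium threshold, the distance to the value with known next claim time is of exact order $1/n$.

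## 2. Model and assumptions

Let $F$ be a phase-type distribution on $(0,\infty)$ with density $f$. A *representation of order $n$* consists of a probability vector $\pi$ and a nonsingular $n\times n$ subintensity matrix $\mathbf T=(\lambda_{ij})$ such that $1-F(t)=\pi e^{\mathbf Tt}\mathbf e$. Here $\mathbf e$ is the column of ones. We write $\lambda_i=-\lambda_{ii}$ and $\mathbf t=(t_i)=-\mathbf T\mathbf e$. The least order of a representation is denoted by $p$. See Asmussen and Albrecher (2010) and Commault and Mocanu (2003) for background.

The phase process $J$ starts with law $\pi$. Each absorption produces a claim and restarts $J$ with law $\pi$. The claim times are $S_1<S_2<\cdots$, and we put $S_0=0$ and $\zeta=S_1$. The claim sizes $Y_j$ are i.i.d. exponential with mean $1/\beta$, independent of the phases and claim times. The surplus is

$$X_t=x+ct-\sum_{j\ge1:\,S_j\le t}Y_j-D_t .$$

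A strategy $D$ is nondecreasing, has $D_{0-}=0$, and is adapted to the history of the phases and claims. We take it right-continuous and settle each claim before any dividend at the same instant. The ruin time $\tau$ is the first $S_j$ with $Y_j>X_{S_j-}$. A strategy is *admissible* if $X\ge0$ on $[0,\tau)$ and nothing is paid from $\tau$ on. The *phase-wise barrier strategy* with barriers $b_i$ immediately pays all surplus above $b_{J_t}$. For $\delta>0$ and $n\ge p$, put

$$V^D(x)=\mathbb E\int_{[0,\tau)}e^{-\delta t}\,\mathrm dD_t,\qquad
\mathcal V_n(x)=\sup_{(\pi,\mathbf T)}\ \sup_D V^D(x),$$

where $(\pi,\mathbf T)$ ranges over the representations of $F$ of order $n$. Unreachable phases are allowed, so $\mathcal V_n$ is nondecreasing in $n$.

We use the notation

$$\varphi=\mathbb Ee^{-\delta\zeta},\qquad \nu=\frac{\varphi}{1-\varphi},\qquad \gamma=\frac{\beta c}{\delta},\qquad L=\log\gamma .$$

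Thus $\nu$ is the expected discounted number of claims, and $(1+\nu)\varphi=\nu$. The benchmark is

$$B(x)=x+\frac c\delta-\frac\nu\beta-\frac{f(0)}{\beta\delta}e^{-\beta x}.$$

Its last term accounts for a first claim that comes before the premiums have built up a reserve. Finally, let

$$\omega(\pi,\mathbf T)=\delta(1+\nu)\sum_{i:\,t_i>0}\big(\pi(\delta I-\mathbf T)^{-1}\big)_i .$$

This is the discounted fraction of time spent in phases from which a claim can occur. Its infimum over the representations of order $p$ is denoted by $\omega$. We show below that $\omega>0$.

Theorems are stated for general $\beta$. In all lemmas and proofs we measure money in units of $1/\beta$, so that $\beta=1$.

## 3. The cost of a dividend strategy

### 3.1. Holding cost and ruin cost

Put $K=\gamma-1-\nu$ and $\psi=\mathbb Ee^{-\delta\tau}$. In Sections 3–5, $c$ is large, so $K>0$ and $K\sim\gamma$.

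**Lemma 3.1.** *Every admissible strategy satisfies $V^D(x)=x+\gamma-\nu-Q(D)$, where*

$$Q(D)=\delta\,\mathbb E\int_0^\tau e^{-\delta t}X_t\,\mathrm dt+K\psi .$$

*Proof.* Integration by parts gives

$$\int_{[0,\tau)} e^{-\delta t}\mathrm dD_t=x+\gamma(1-e^{-\delta\tau})-\sum_{j\ge1:\,S_j\le\tau}e^{-\delta S_j}Y_j-e^{-\delta\tau}X_\tau-\delta\int_0^\tau e^{-\delta t}X_t\,\mathrm dt,$$

where $e^{-\delta\tau}X_\tau=0$ if $\tau=\infty$. By the renewal property at $\tau$, the sum has mean $\nu(1-\psi)$. By lack of memory, $\mathbb E[e^{-\delta\tau}X_\tau]=-\psi$. Taking expectations proves the formula. ∎

We call the two terms of $Q(D)$ the *holding cost* and the *ruin cost*. By the lemma,

$$B(x)-V^D(x)=Q(D)-f(0)e^{-x}/\delta. \tag{3.1}$$

The interval $[S_j,S_{j+1})$ is called a *cycle*. It starts with surplus $y_j$, where $y_0=x$ and $y_j=X_{S_j-}-Y_j$ for $j\ge1$. With time counted from its start, a cycle has cost

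$$C=\mathbb E\Big[\delta\int_0^\zeta e^{-\delta t}X_t\,\mathrm dt+Ke^{-\delta\zeta-X_{\zeta-}}\Big].$$

Let $C_j$ be this cost for the cycle starting at $S_j$, conditional on the history before its first phase is drawn. Then

$$Q(D)=\mathbb E\sum_{j\ge0}e^{-\delta S_j}\mathbf 1_{\{S_j<\tau\}}C_j,\qquad
\mathbb E\sum_{j\ge0}e^{-\delta S_j}\mathbf 1_{\{S_j<\tau\}}=(1+\nu)(1-\psi). \tag{3.2}$$

### 3.2. Adding and removing phases

Appending exponential stages to a representation without changing its distribution is a standard device; see Cumani (1982) and Mocanu and Commault (1999). We need the following form.

Take a representation $(\pi,\mathbf T)$ of order $p$, and call its phases the *base phases*. Let $\Lambda=\max_i\lambda_i$, choose $\mu_1,\dots,\mu_k\ge\Lambda$, and put $P_j=I+\mathbf T/\mu_j$. Add new phases $\langle1\rangle,\dots,\langle k\rangle$ as follows.

- Every exit from the base leads to $\langle k\rangle$.
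- Phase $\langle j\rangle$ lasts an exponential time $\xi_j$ with rate $\mu_j$ and leads to $\langle j-1\rangle$, where $\langle0\rangle$ means a claim.
- The chain starts in the base with weights $\pi P_1\cdots P_k$, and in $\langle j\rangle$ with probability $q_j=\pi P_1\cdots P_{j-1}\mathbf t/\mu_j$.

We call this the *countdown chain*.

**Lemma 3.2.** *The countdown chain is a representation of $F$ of order $p+k$, and $q_j\le\Lambda/\mu_j$.*

*Proof.* The matrices $P_j$ are substochastic, so the weights are nonnegative and $q_j\le\Lambda/\mu_j$. For $s\ge0$,

$$(sI-\mathbf T)^{-1}\mathbf t=\frac{\mu_j}{s+\mu_j}\Big[\frac{\mathbf t}{\mu_j}+P_j(sI-\mathbf T)^{-1}\mathbf t\Big].$$

Apply this identity for $j=1,\dots,k$ in turn to the Laplace transform $\pi(sI-\mathbf T)^{-1}\mathbf t$ of $F$. The result is the transform of the lifetime of the countdown chain. Setting $s=0$ shows that the weights sum to one. ∎

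In the other direction, phases cannot be saved by passing to a limit. The first assertion below is the known closedness of the phase-type distributions of bounded order. We give a proof by the invariant polytope method of O'Cinneide (1991), because it also yields the second assertion.

**Lemma 3.3.** *Let $(\pi^m,\mathbf T^m)$, $m\ge1$, be chains with $q$ phases whose lifetimes converge in law to $F$. The vectors $\pi^m$ may have mass less than one, the remainder being an atom at zero. Then $q\ge p$. If $q=p$, a subsequence converges to a representation of $F$.*

*Proof.* By Helly's theorem, we may assume that $\pi^m\to\pi$ and that $e^{\mathbf T^mt}\mathbf e\to g(t)$ for every $t>0$. The components $g_i$ are nonincreasing, and $\pi g=1-F$. For $s>0$, choose a limit point $P(s)$ of the substochastic matrices $e^{\mathbf T^ms}$. Then

$$g(s+t)=P(s)g(t),\qquad t>0. \tag{3.3}$$

Since $g$ has continuity points arbitrarily close to zero, (3.3) shows that it is continuous on $(0,\infty)$. It also shows that shifts preserve the cone $\mathcal C$ generated by $g_1,\dots,g_q$. The shifts form a continuous semigroup on the finite-dimensional span of $\mathcal C$, so this semigroup is differentiable.

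Choose a minimal subset of the $g_i$ that generates $\mathcal C$, and rescale it to functions $h_1,\dots,h_r$ with $h_i(0+)=1$. The difference quotients of $h_i$ lie in $\mathcal C+\mathbb Rh_i$. This cone is finitely generated and therefore closed. Hence $h'=Gh$ for a matrix $G$ with nonnegative off-diagonal entries, and $G\mathbf e=h'(0+)\le0$. So $G$ is a subintensity matrix, $h(t)=e^{Gt}\mathbf e$, and $1-F$ is a convex combination of the $h_i$. Deleting unreachable phases gives a representation of $F$. Thus $q\ge r\ge p$.

Now let $q=p$. Then $r=q$, so no $g_i$ is a nonnegative combination of the others. Let $P$ be a limit point of $P(s)$ as $s\downarrow0$. From $g=Pg$ we get $(1-P_{ii})g_i=\sum_{j\ne i}P_{ij}g_j$, which forces $P=I$.

If $\mathbf T^m$ were unbounded, we could have begun with a subsequence along which $\operatorname{tr}\mathbf T^m\to-\infty$. Since $\det e^{\mathbf T^ms}=e^{s\operatorname{tr}\mathbf T^m}$, every $P(s)$ would be singular, contradicting $P=I$. Hence a subsequence of $\mathbf T^m$ converges to some $\mathbf T$, and $\pi e^{\mathbf Tt}\mathbf e=1-F(t)$. All phases of the limit are reachable, by the minimality of $p$, so all are transient. ∎

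In particular, the representations of order $p$ form a compact set. The function $\min_i(\pi(\delta I-\mathbf T)^{-1})_i$ is continuous and positive on this set. Therefore $\omega>0$.

### 3.3. Necessary conditions for one cycle

Consider one cycle under any representation, starting surplus $y$ and strategy. Delete the unreachable phases, put $\varepsilon=c^{-1/2}$, and define

$$m_i=\mathbb E\int_\varepsilon^\infty e^{-\delta t}\mathbf 1_{\{t<\zeta,\,J_t=i\}}\mathrm dt,\qquad
a_i=\mathbb E\int_\varepsilon^\infty e^{-\delta t-X_t}\mathbf 1_{\{t<\zeta,\,J_t=i\}}\mathrm dt .$$

The ratio $r_i=a_i/m_i\in(0,1]$ is the *exposure* of phase $i$. It is the average probability that a claim would exceed the surplus held in that phase. We number the phases so that $r_1\le r_2\le\cdots$, and put $r_0=0$. Let

$$\rho=\sum_ia_it_i=\mathbb E\big[e^{-\delta\zeta-X_{\zeta-}};\zeta>\varepsilon\big],\qquad
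\Gamma=\delta\sum_im_i\log\frac1{r_i}+K\rho .$$

Jensen's inequality in each phase and the bound $X_{\zeta-}\le y+c\zeta$ give

$$C\ge\Gamma+Ke^{-y}\,\mathbb E\big[e^{-(c+\delta)\zeta};\zeta\le\varepsilon\big]. \tag{3.4}$$

With $\alpha_i=e^{-\delta\varepsilon}\mathbb P(\zeta>\varepsilon,J_\varepsilon=i)$, we have

$$(\delta+\lambda_i)m_i=\alpha_i+\sum_{j\ne i}m_j\lambda_{ji}, \tag{3.5}$$

$$(c+\delta+\lambda_i)a_i\ge\sum_{j\ne i}a_j\lambda_{ji}. \tag{3.6}$$

Equation (3.5) says that $m=\alpha(\delta I-\mathbf T)^{-1}$. To see (3.6), suppose that $J$ jumps from $j$ to $i$ at a time $t\in(\varepsilon,\zeta)$. During the following sojourn, $X_{t+s}\le X_{t-}+cs$. In conditional mean, this sojourn therefore contributes at least $e^{-\delta t-X_{t-}}/(c+\delta+\lambda_i)$ to $a_i$. By the compensation formula, the sum of $e^{-\delta t-X_{t-}}$ over all such jumps has mean $a_j\lambda_{ji}$.

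The next inequality limits the increase in exposure from one phase to the next. Let

$$Z_l=\sum_{j>l}m_j\Big(t_j+\sum_{i\le l}\lambda_{ji}\Big).$$

This is the expected discounted number of departures from the set $\{j:j>l\}$ during $(\varepsilon,\zeta]$.

**Lemma 3.4.** *If $l\ge0$ is less than the number of phases, then*

$$(r_{l+1}-r_l)Z_l\le(c+\delta)\sum_{i\le l}m_ir_i+\rho+r_l. \tag{3.7}$$

*Proof.* Put $Z^{\rm in}=\sum_{i\le l<j}m_j\lambda_{ji}$ and $Z^{\rm out}=\sum_{i\le l<j}m_i\lambda_{ij}$. Sum (3.5) and (3.6) over $i\le l$. The transitions within this set cancel, and the ordering of the $r_i$ gives

$$Z^{\rm out}\le1+Z^{\rm in},\qquad
(c+\delta)\sum_{i\le l}a_i+\sum_{i\le l}a_it_i+r_lZ^{\rm out}\ge r_{l+1}Z^{\rm in}.$$

Add $\sum_{j>l}a_jt_j\ge r_{l+1}\sum_{j>l}m_jt_j$ to the second inequality, and use $Z^{\rm out}\le1+Z_l$. ∎

Fix $n$. A *test sequence* is a sequence $c\to\infty$ together with, for each $c$, a cycle as above whose chain represents $F$ and has at most $n$ phases. Passing to a subsequence, we always assume that the number of phases is constant and that all $m_i$ and $r_i$ converge. Phase $i$ is *fast* if $m_i\to0$, and *slow* otherwise.

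**Lemma 3.5.** *Every test sequence has the following properties.*

1. *If $l\ge0$ and the phases $1,\dots,l$ are fast, then $\liminf Z_l\ge\varphi$.*
2. *At least $p$ phases are slow.*
3. *Suppose that exactly $p$ phases are slow. Along a subsequence, the chain obtained by deleting the time spent in fast phases converges to a representation $(\pi^*,\mathbf T^*)$ of $F$. Moreover, $m_i\to(\pi^*(\delta I-\mathbf T^*)^{-1})_i$ for each slow phase $i$.*

*Proof.* Let $\zeta_{\rm f}$ be the time spent in fast phases during the cycle. For fixed $M$, its part before time $M$ has mean at most $\varepsilon+e^{\delta M}\sum_{i\text{ fast}}m_i$, which tends to zero. Since $\zeta$ has the fixed law $F$, it follows that $\zeta_{\rm f}\to0$ in probability.

Consequently, with probability tending to one, a slow phase is visited during $(\varepsilon,\zeta)$. On this event, a departure counted by $Z_l$ occurs no later than $\zeta$. This proves 1.

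Deleting the time spent in fast phases gives a Markov chain on the slow phases. Its lifetime $\zeta-\zeta_{\rm f}$ converges in law to $F$. Its expected discounted occupation times differ from the $m_i$ by at most $\varepsilon+\delta^{-1}\mathbb E[1-e^{-\delta\zeta_{\rm f}}]$. Now 2 and 3 follow from Lemma 3.3. ∎

It remains to pass from one cycle to the whole problem.

**Lemma 3.6.** *Let $R=R(c)$ satisfy $cR\to\infty$ and $R=O(L)$. Suppose that every test sequence with $\Gamma=O(R)$ has a subsequence along which $(1+\nu)\Gamma\ge(1-o(1))R$. Then $B(x)-\mathcal V_n(x)\ge(1-o(1))R$, uniformly in $x\ge0$.*

*Proof.* Let $\Gamma_*(c)$ be the infimum of $\Gamma$ over all cycles with at most $n$ phases. The hypothesis gives $(1+\nu)\Gamma_*\ge(1-o(1))R$. Since $f$ is Lipschitz,

$$K\,\mathbb E\big[e^{-(c+\delta)\zeta};\zeta\le\varepsilon\big]=f(0)/\delta+O(1/c).$$

Use (3.4) for the first cycle and $C_j\ge\Gamma_*$ for the others. By (3.1) and (3.2),

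$$B(x)-V^D(x)\ge(1+\nu)(1-\psi)\Gamma_*-O(1/c).$$

This gives the bound if $\psi\le c^{-1/2}$. Otherwise $Q(D)\ge Kc^{-1/2}$, and the bound follows directly from (3.1). ∎

## 4. $p$-order and $(p+1)$-order representations

### 4.1. No additional phase

**Theorem 4.1.** *Fix $F$, $\beta$ and $\delta$. As $c\to\infty$, uniformly in $x\ge0$,*

$$B(x)-\mathcal V_p(x)\sim\frac\omega\beta\log\gamma .$$

*Proof.* Take a test sequence with $\Gamma=O(L)$. By Lemma 3.5, there are $p$ phases, all are slow, and we may assume that the chain converges to $(\pi^*,\mathbf T^*)$. If $t_i^*>0$, then $Km_it_ir_i\le\Gamma$ gives $r_i=O(L/c)$. Hence $\log(1/r_i)\ge(1-o(1))L$ for each such $i$, and

$$(1+\nu)\Gamma\ge\big(\omega(\pi^*,\mathbf T^*)-o(1)\big)L\ge(\omega-o(1))L .$$

Lemma 3.6 gives the lower bound.

For the upper bound, fix a representation $(\pi,\mathbf T)$ of order $p$. Use the barrier $L$ where $t_i>0$ and the barrier $0$ elsewhere. The holding cost is at most $\omega(\pi,\mathbf T)L$.

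Let $\eta$ be the length of the last sojourn in a cycle. Each visit to $i$ contributes $t_i/(c+\lambda_i)$ to $\mathbb Ee^{-c\eta}$, and the mean number of visits is finite. Thus

$$\mathbb Ee^{-c\eta}=O(1/c). \tag{4.1}$$

For every starting surplus, $X_{\zeta-}\ge\min(L,c\eta)$. So $\mathbb Ee^{-X_{\zeta-}}=O(1/c)$, and the ruin cost is $O(1)$ by (3.2). Finally, choose $\omega(\pi,\mathbf T)$ arbitrarily close to $\omega$. ∎

### 4.2. One additional phase

**Theorem 4.2.** *Fix $F$, $\beta$ and $\delta$. As $c\to\infty$, uniformly in $x\ge0$,*

$$B(x)-\mathcal V_{p+1}(x)\sim\frac\omega\beta\log\log\gamma .$$

*Proof.* Take a test sequence with $\Gamma=O(\log L)$. Then $\rho=O((\log L)/c)$, and (3.7) with $l=0$ gives $r_1=O(\rho)$. Hence $\log(1/r_1)\ge(1-o(1))L$, and so

$$m_1=O\big((\log L)/L\big).$$

Thus phase 1 is fast. By Lemma 3.5, there are exactly $p$ other phases and all of them are slow. When the time in phase 1 is deleted, phase $i>1$ has exit rate

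$$\hat t_i=t_i+\lambda_{i1}t_1/\lambda_1 .$$

We may assume that the resulting chain converges to $(\pi^*,\mathbf T^*)$, so that $\hat t_i\to t_i^*$.

Fix $i$ with $t_i^*>0$. If $t_i\ge\hat t_i/2$, then $\rho\ge m_ir_it_i$ gives $r_i=O(\rho)$. Otherwise $\lambda_{i1}\ge\hat t_i/2$. By (3.5), $(\delta+\lambda_1)m_1\ge m_i\lambda_{i1}$, and the right side stays away from zero. Therefore $1/\lambda_1=O((\log L)/L)$. Applying (3.6) to phase 1 gives

$$\rho\ge a_it_i+\frac{a_i\lambda_{i1}t_1}{c+\delta+\lambda_1}\ge m_ir_i\hat t_i\,\frac{\lambda_1}{c+\delta+\lambda_1}.$$

In both cases $r_i=O((\log L)^2/L)$, so $\log(1/r_i)\ge(1-o(1))\log L$. Summing over these $i$ gives $(1+\nu)\Gamma\ge(\omega-o(1))\log L$. Lemma 3.6 proves the lower bound.

For the upper bound, fix a representation $(\pi,\mathbf T)$ of order $p$ and add one countdown phase with $\mu_1=L$. Use the barrier $L$ in $\langle1\rangle$, the barrier $\log L$ in base phases with $t_i>0$, and the barrier $0$ elsewhere. Since $\pi P_1\to\pi$, the base contributes at most $(\omega(\pi,\mathbf T)+o(1))\log L$ to the holding cost. Phase $\langle1\rangle$ contributes $O(L/\mu_1)=O(1)$.

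If a cycle starts in the base and $\eta$ is its last sojourn there, then

$$e^{-X_{\zeta-}}\le e^{-L}+\big(L^{-1}+e^{-c\eta}\big)e^{-c\xi_1}.$$

It starts in $\langle1\rangle$ with probability at most $\Lambda/L$, and then $e^{-X_{\zeta-}}\le e^{-L}+e^{-c\xi_1}$. We have $\mathbb Ee^{-c\xi_1}\le L/c$, and (4.1) holds from every initial base phase. By the independence of $\xi_1$, it follows that $\mathbb Ee^{-X_{\zeta-}}=O(1/c)$. The ruin cost is again $O(1)$, and we let $\omega(\pi,\mathbf T)$ approach $\omega$. ∎

## 5. $n$-order ($n\ge p+2$) representations

With two or more additional phases, the loss tends to zero. For given $k$, its leading term depends on $F$ only through $\nu$.

**Theorem 5.1.** *Fix $F$, $\beta$, $\delta$ and $k\ge2$. As $c\to\infty$, uniformly in $x\ge0$,*

$$B(x)-\mathcal V_{p+k}(x)\sim\frac\nu\beta\left[\frac{(k+1)!\,(2\log\gamma)^k}{\gamma^{k-1}}\right]^{1/(k+1)}.$$

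*This asymptotic loss is attained by a phase-wise barrier strategy on a countdown chain whose rates depend on $c$.*

For the proof, put

$$\ell_i=\frac{2(k+1-i)}{k+1}L\quad(1\le i\le k),\qquad
\theta=\Big(\gamma^{1-k}\prod_{i=1}^k\ell_i\Big)^{1/(k+1)},\qquad R=(k+1)\nu\theta .$$

Since $\prod_i\ell_i=k!\,(2L/(k+1))^k$, the quantity $R$ is the right side of the theorem for $\beta=1$. Note that

$$R\to0,\qquad cR=\gamma^{2/(k+1)+o(1)},\qquad L^2/c=o(R). \tag{5.1}$$

### 5.1. The lower bound

Take a test sequence with $\Gamma=O(R)$. Then $\rho=O(R/c)$. Let $1,\dots,l$ be the phases with $\lim r_i<1$. For these phases, the definition of $\Gamma$ gives $m_i=O(R)$, so they are fast. By Lemma 3.5, we have $l\le k$ and phase $l+1$ exists. By the choice of $l$, $r_{l+1}\to1$.

For $i\le l$, put $M_i=\max(m_i,L/c)$. Then $M_i=O(R)$ and $cM_i\to\infty$. Define

$$u_1=\rho/\varphi,\qquad u_{i+1}=u_i\,cM_i/\varphi\quad(1\le i\le l),$$

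so that $u_i=o(u_{i+1})$. We claim that

$$r_i\le(1+o(1))u_i,\qquad 1\le i\le l+1. \tag{5.2}$$

For $i=1$, this follows from (3.7) and $Z_0\to\varphi$. Suppose that it holds up to some $i\le l$. By (3.7) and Lemma 3.5,

$$r_{i+1}\le r_i+\frac{1+o(1)}\varphi\Big(c\sum_{j\le i}M_ju_j+\rho+r_i\Big).$$

Here $cM_ju_j=\varphi u_{j+1}$. The term with $j=i$ gives $(1+o(1))u_{i+1}$, and all other terms are $o(u_{i+1})$. This proves (5.2).

By (5.1) and (5.2),

$$r_i=O\big(c^{-2}(cR)^i\big)\le\gamma^{-2(k+1-i)/(k+1)+o(1)},\qquad i\le l+1 .$$

Since $r_{l+1}\to1$, we must have $l=k$. The same estimate gives $\log(1/r_i)\ge(1-o(1))\ell_i$ for $i\le k$. Also, (5.2) with $i=k+1$ gives

$$\rho\prod_{i=1}^kM_i\ge(1-o(1))\,\varphi^{k+1}c^{-k}.$$

Using $m_i\ge M_i-L/c$ and the inequality of arithmetic and geometric means, we obtain

$$
\begin{aligned}
\Gamma&\ge(1-o(1))\Big(\gamma\rho+\delta\sum_{i=1}^k\ell_iM_i\Big)-O(L^2/c)\\
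&\ge(1-o(1))(k+1)\Big(\gamma\delta^k\rho\prod_{i=1}^k\ell_iM_i\Big)^{1/(k+1)}-o(R)\\
&\ge(1-o(1))(k+1)\varphi\theta .
\end{aligned}
$$

Thus $(1+\nu)\Gamma\ge(1-o(1))R$, and Lemma 3.6 gives the lower bound in Theorem 5.1.

### 5.2. The phase-wise barriers that attain it

Take any base representation of order $p$ and add a countdown with rates $\mu_j=\delta\ell_j/\theta$. These rates tend to infinity, so Lemma 3.2 applies for large $c$. Use the barrier $0$ in the base and the barrier

$$b_j=\log L+\sum_{i=j}^k\log\frac c{\mu_i}$$

in $\langle j\rangle$. Since $c/\mu_j=\gamma^{2/(k+1)+o(1)}$, we have $b_j\sim\ell_j$, and $b_1>\dots>b_k>0$ for large $c$. Moreover,

$$\prod_{i=1}^k\frac{\mu_i}c=\frac\theta\gamma,\qquad e^{-b_j}\prod_{i<j}\frac{\mu_i}c=\frac\theta{\gamma L}. \tag{5.3}$$

Let $\sigma_j$ be the time at which a cycle enters $\langle j\rangle$, with $\sigma_j=\infty$ if it never does. Since

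$$\varphi\ge\mathbb Ee^{-\delta\sigma_j}\prod_{i\le j}\frac{\mu_i}{\mu_i+\delta},$$

we have $\mathbb Ee^{-\delta\sigma_j}\le\varphi+o(1)$. By (3.2), the holding cost is at most

$$(1+\nu)(\varphi+o(1))\sum_{j=1}^k\frac{\delta b_j}{\mu_j}=(1+o(1))\,k\nu\theta. \tag{5.4}$$

For the ruin cost, consider a cycle that starts with surplus $y$. There are three cases.

- If no dividend is paid, then $X_{\zeta-}=y+c\zeta$.
- If the last dividend is paid in the base, then $X_{\zeta-}=c(\xi_1+\dots+\xi_k)$.
- If the last dividend is paid in $\langle j\rangle$, then $X_{\zeta-}=b_j+c(\xi_1+\dots+\xi_{j-1})$.

Put $\kappa=\mathbb Ee^{-(c+\delta)\zeta}=f(0)/c+O(c^{-2})$. Adding the three cases and using (5.3) gives

$$\mathbb Ee^{-\delta\zeta-X_{\zeta-}}\le\kappa e^{-y}+(\varphi+o(1))\frac\theta\gamma\Big(1+\frac kL\Big).$$

Summing over the cycles, we get

$$\psi\le\kappa e^{-x}+\kappa\,\mathbb E\sum_{j\ge1}e^{-\delta S_j}\mathbf 1_{\{S_j<\tau\}}e^{-y_j}+(\nu+o(1))\frac\theta\gamma .$$

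If the surplus before a claim $Y$ is $z$, then $z\le b_1$ and

$$\mathbb E\big[e^{-(z-Y)};Y\le z\big]=ze^{-z}\le b_1\mathbb P(Y>z).$$

The expectation of the sum is therefore at most $b_1\psi$. Since $\kappa b_1=O(L/c)$, we conclude that

$$K\psi\le\gamma\psi\le f(0)e^{-x}/\delta+(1+o(1))\nu\theta+O(L/c).$$

Together with (5.4) and (3.1), this gives $B(x)-V^D(x)\le(1+o(1))R$, uniformly in $x$. Theorem 5.1 is proved. ∎

### 5.3. An example

**Example 5.2.** Let the claims arrive as a Poisson process with rate $\lambda$. Then $p=\omega=1$, $\nu=\lambda/\delta$, and

$$B(x)=x+\frac c\delta-\frac\lambda{\beta\delta}\big(1+e^{-\beta x}\big).$$

The function $\mathcal V_1$ is the classical compound Poisson value. Our theorems give the following leading terms as $c\to\infty$.

| Order $n$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| $\beta(B-\mathcal V_n)$ | $L$ | $\log L$ | $\frac\lambda\delta(24L^2/\gamma)^{1/3}$ | $\frac\lambda\delta(192L^3/\gamma^2)^{1/4}$ |

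For $n=3$, the chain of Section 5.2 has $\mu_1=2\mu_2$ and

$$\mathbf T=\begin{pmatrix}-\lambda&\lambda&0\\0&-\mu_2&\mu_2\\0&0&-\mu_1\end{pmatrix},\qquad
\pi=\Big(\big(1-\tfrac\lambda{\mu_1}\big)\big(1-\tfrac\lambda{\mu_2}\big),\ \big(1-\tfrac\lambda{\mu_1}\big)\tfrac\lambda{\mu_2},\ \tfrac\lambda{\mu_1}\Big).$$

Its lifetime is exactly exponential with rate $\lambda$. To leading order, the three barriers are $0$, $2L/(3\beta)$ and $4L/(3\beta)$. The highest barrier belongs to the only phase with positive claim intensity, in line with the comparison of optimal barriers in Tian and Liu (2020).

## 6. The rate of convergence as $n\to\infty$

We now fix $c$. Let $\mathcal V_\infty(x)$ be the optimal value of an *informed* insurer, who is told $S_{j+1}$ at time $S_j$ but does not know future claim sizes. Paying everything immediately has value $x+v$, where $v=c(1-\varphi)/\delta$.

**Theorem 6.1.** *Fix $F$, $c$, $\beta$ and $\delta$. If $\beta v\le1$, then $\mathcal V_n(x)=\mathcal V_\infty(x)=x+v$ for all $n\ge p$. If $\beta v>1$, there are constants $A_1,A_2>0$ such that*

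$$\frac{A_1}n\le\mathcal V_\infty(x)-\mathcal V_n(x)\le\frac{A_2(1+x)}n,\qquad n\ge p,\ x\ge0 .$$

### 6.1. The informed insurer

We split the surplus into layers and decide separately when to pay each one. This is the classical link between singular control and stopping (Karatzas and Shreve, 1984). Miao (2026) uses the same layers for age-dependent barriers.

Let $w\ge1$ be continuous and nonincreasing on $[0,\infty)$. Put $W(y)=\int_0^yw(z)\,\mathrm dz$ and $h(z,s)=e^{-\delta s}w(z+cs)$. Define

$$u(x,s)=\int_0^x\big(1\vee h(z,s)\big)\mathrm dz+c\int_0^se^{-\delta t}\big(1\vee h(0,s-t)\big)\mathrm dt,\qquad U(x)=\mathbb Eu(x,\zeta).$$

**Lemma 6.2.** *For every payment path in a cycle of length $s$ that starts with surplus $x$, the regret*

$$\Delta=u(x,s)-\int_{[0,s)}e^{-\delta t}\mathrm dD_t-e^{-\delta s}W(X_{s-})$$

*is nonnegative. Some path has zero regret.*

*Proof.* Label the layers by $z\in(-cs,x]$. Layer $z$ is available from time $T_z=\max(0,-z/c)$. Thus nonnegative labels are initial capital, and the label $-ct$ is the premium received at time $t$. The layer is paid at time $\vartheta_z=\inf\{t<s:x-D_t<z\}$, and $X\ge0$ implies $\vartheta_z\ge T_z$. The dividends and the terminal reward add up to

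$$\int_{-cs}^x\Big(e^{-\delta\vartheta_z}\mathbf 1_{\{\vartheta_z<s\}}+e^{-\delta s}w(z+cs)\mathbf 1_{\{\vartheta_z=\infty\}}\Big)\mathrm dz .$$

The integrand is at most $\max\{e^{-\delta T_z},e^{-\delta s}w(z+cs)\}$, whose integral is $u(x,s)$. So $\Delta$ is an integral of nonnegative layer regrets.

The ratio $e^{-\delta(s-T_z)}w(z+cs)$ is nonincreasing in $z$. The layers for which it is at most one therefore form an upper interval. Paying exactly these layers as soon as they are available is feasible and gives $\Delta=0$. ∎

**Lemma 6.3.** *If $v>1$, there is a nonincreasing Lipschitz function $w>1$ for which $U(x)\le x+\gamma$ and*

$$W(y)=\int_0^yU(y-z)e^{-z}\,\mathrm dz. \tag{6.1}$$

*Proof.* Start with $w_0\equiv1$. Let $U_j,W_j$ be the functions associated with $w_j$, and put

$$w_{j+1}(y)=e^{-y}U_j(0)+\int_0^ye^{-(y-z)}U_j'(z)\,\mathrm dz. \tag{6.2}$$

Equivalently, $W_{j+1}(y)=\int_0^yU_j(y-z)e^{-z}\mathrm dz$. We have $w_1(y)=1+(v-1)e^{-y}>w_0(y)$. The map (6.2) preserves order, so $w_j$ increases with $j$.

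If $w_j$ is nonincreasing, then $U_j'\le w_j$, and hence $w_{j+1}'=U_j'-w_{j+1}\le0$. So every $w_j$ is nonincreasing.

Suppose that $W_j(y)\le y+\gamma$ for all $y$, which holds for $j=0$. The discounted dividends plus $e^{-\delta s}X_{s-}$ are at most $x+\gamma(1-e^{-\delta s})$. The path of zero regret then gives $U_j(x)\le x+\gamma$, and hence $W_{j+1}(y)\le y+\gamma$. In particular, $w_{j+1}\le U_j(0)\le\gamma$.

The monotone limit $w$ is a fixed point of (6.2). It is therefore continuous and satisfies (6.1). Finally, $w'=U'-w$ is bounded. ∎

Use this $w$ when $v>1$. Apply Lemma 6.2 to each cycle and (6.1) to each claim. For either kind of insurer, summing over the cycles gives

$$U(x)-V^D(x)=\mathbb E\sum_{j\ge0}e^{-\delta S_j}\mathbf 1_{\{S_j<\tau\}}\Delta_j, \tag{6.3}$$

where $\Delta_j$ is the regret of the cycle starting at $S_j$. The remainder after $j$ cycles tends to zero because $U(y_j)\le x+cS_j+\gamma$. The informed insurer can make every regret zero, so $\mathcal V_\infty=U$.

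If $v\le1$, take $w\equiv1$. Then $U(x)=x+v$, and the right side of (6.1) equals $y+(v-1)(1-e^{-y})\le W(y)$. The same summation gives $V^D(x)\le x+v$. This proves the first assertion of Theorem 6.1.

From now on, let $v>1$. For $z\ge0$, let $s(z)>0$ be the unique solution of $h(z,s)=1$. Put $s_*=s(0)$, so that $s(z)\le s_*$. The informed insurer retains a premium exactly when the next claim is less than $s_*$ away.

### 6.2. The lower bound

Aldous and Shepp (1987) proved that every phase-type variable $\eta$ of order $n$ satisfies $\operatorname{Var}\eta\ge(\mathbb E\eta)^2/n$. We need a truncated version.

**Lemma 6.4.** *If $\eta$ has a representation of order $n$ and $a>0$, then $\mathbb E\min\{(\eta-a)^2,a^2\}\ge a^2/(16n)$.*

*Proof.* By scaling, take $a=1$, and call the expectation $d$. Kill the chain at rate one and condition it to be absorbed before being killed. This gives a Markov chain on the same phases. Its lifetime $\tilde\eta$ has the law of $\eta$ reweighted by $e^{-\eta}$. With $m=\mathbb E\tilde\eta$, the Aldous–Shepp inequality gives

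$$\frac{\mathbb E[(\eta-1)^2e^{-\eta}]}{\mathbb Ee^{-\eta}}\ge\frac{m^2}n+(m-1)^2\ge\frac1{n+1}.$$

The numerator is at most $d$. Since $\mathbb P(\eta>2)\le d$, the denominator is at least $e^{-2}(1-d)$. Hence $d\ge1/(1+e^2(n+1))\ge1/(16n)$. ∎

Consider the first cycle under any representation of order $n$ and any strategy. Since $w$ is nonincreasing, $h(0,s)\ge e^{\delta(s_*-s)}$ for $s\le s_*$, and the reverse inequality holds for $s\ge s_*$. This gives two bounds for the premium received at a time $t<\sigma\le\zeta$.

- If $\zeta-t<s_*$ and the layer is paid during the cycle, its regret is at least $\delta e^{-\delta\sigma}(s_*-\zeta+t)$.
- If $\zeta-t>s_*$ and the layer is not paid before $\sigma$, its regret is at least $\delta e^{-\delta\sigma}\min(\sigma-t,\zeta-t-s_*)$.

The second bound uses $1-e^{-y}\ge ye^{-y}$. Now put

$$a=s_*/2,\qquad \sigma=\zeta\wedge\inf\{t\in[s_*,\zeta):X_t\ge ca\},\qquad d=\zeta-\sigma-a\ge-a .$$

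Assume that $\zeta>s_*$, and read $X_\sigma$ as $X_{\zeta-}$ if $\sigma=\zeta$.

If $X_\sigma\le ca$ and $d\le0$, the premiums received during $(\sigma-a-|d|,\sigma-a)$ have been paid. We apply the first bound to them. If $X_\sigma\ge ca$ and $d\ge0$, the premiums received during $(\sigma-a,\sigma-a+d\wedge a)$ are still unpaid at $\sigma$. We apply the second bound to them. In both cases, integration over the layers gives

$$\Delta_0\ge\frac{c\delta}2e^{-\delta\sigma}\min(d^2,a^2). \tag{6.4}$$

On the event $H=\{s_*<\sigma<\zeta\}$ we have $X_\sigma=ca$, because $X$ has no upward jumps. So (6.4) holds on $H$. This event is known at time $\sigma$, and on it the conditional law of $\zeta-\sigma$ is phase-type of order $n$. Thus Lemma 6.4 applies.

On $\{\zeta>2s_*\}\setminus H$ there are two possibilities. Either $\sigma=s_*$, $X_\sigma\ge ca$ and $d>a$, or $\sigma=\zeta$, $X_\sigma\le ca$ and $d=-a$. In each case (6.4) holds, with the minimum equal to $a^2$. By (6.3) and $\sigma\le\zeta$,

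$$\mathcal V_\infty(x)-V^D(x)\ge\mathbb E\Delta_0\ge\frac{c\delta s_*^2}{128\,n}\,\mathbb E\big[e^{-\delta\zeta};\zeta>2s_*\big].$$

The last expectation is positive because $F$ has unbounded support. This proves the lower bound in Theorem 6.1.

### 6.3. The upper bound

Since $\mathcal V_\infty-\mathcal V_n\le\gamma$, it suffices to consider large $k=n-p$. Fix a base representation and use the countdown chain with all rates equal to $\mu=k/s_*\ge\Lambda$. In the base, pay everything. If a cycle starts in $\langle j\rangle$, immediately pay the initial layers $z$ with $s(z)\le j/\mu$. Make no other payment during the countdown.

Let $\zeta^\circ$ be the length that the cycle would have if every countdown sojourn were replaced by its mean $1/\mu$. Then

$$|\zeta-\zeta^\circ|\le\bar d:=\max_{j\le k}\big|\xi_1+\dots+\xi_j-j/\mu\big| .$$

The variable $\bar d$ is independent of $\zeta^\circ$, and Doob's inequality gives $\mathbb E\bar d^{\,2}\le4s_*^2/k$. By Lemma 3.2, $\zeta^\circ$ has atoms of mass at most $\Lambda/\mu$ at the points $j/\mu$. The rest of its law has density at most $\Lambda$. Hence

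$$\mathbb P(|\zeta^\circ-s|\le r)\le\Lambda(4r+1/\mu),\qquad s,r\ge0. \tag{6.5}$$

By Lemma 6.3, the functions $h(z,\cdot)$, $z\ge0$, have a common Lipschitz constant $A$.

An initial layer $z$ is paid exactly when $s(z)\le\zeta^\circ$. It has positive regret only if $s(z)$ lies between $\zeta$ and $\zeta^\circ$, and its regret is then at most $A\bar d$. By (6.5), its mean regret is at most

$$A\Lambda\,\mathbb E\big[\bar d\,(4\bar d+1/\mu)\big]=O(1/k).$$

Premiums are paid on receipt until time $(\zeta^\circ-s_*)^+$, whereas the informed insurer pays them until $(\zeta-s_*)^+$. The two rules differ on a time interval of length at most $\bar d$. Each layer received in that interval has regret at most $A\bar d$. The premiums therefore contribute at most $cA\,\mathbb E\bar d^{\,2}=O(1/k)$ to the mean regret.

A cycle that starts with surplus $y$ thus has mean regret $O((1+y)/k)$. Since $y_j\le x+cS_j$ and $\sum_j\mathbb E[(1+S_j)e^{-\delta S_j}]<\infty$, equation (6.3) gives the upper bound. Theorem 6.1 is proved. ∎

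## 7. Conclusion

For exponential claims and a fixed phase-type interclaim distribution, we have bounded what can be gained from observing $n$ phases. At large premium rates, the answer is governed by the number of phases beyond the minimum. With none, the loss is logarithmic in $c$. With one, it is doubly logarithmic. With two or more, it tends to zero, and a countdown chain with asymptotically equally spaced barriers attains the best constant.

At a fixed premium rate with $\beta c(1-\varphi)>\delta$, no finite chain is as valuable as knowing the next claim time, and the smallest gap is of order $1/n$. We have not determined the sharp constant in this second regime.
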